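# Optimal Branching and the Lifetime of Particle Approximations of Mixing Feynman-Kac Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Del Moral and Miclo asked how the selection scheme affects the long time behavior of a Feynman-Kac particle system, and which branching transition is optimal in that respect. We answer this question when the criterion is the *lifetime*: the first time at which the error exceeds a tolerance $\varepsilon$. The state space is compact, the mutation density and the fitness functions are continuous and positive, and the data are stationary and ergodic with values in a compact set. For all but countably many $\varepsilon$ we obtain exact exponential growth rates of the lifetime in the number $N$ of particles.

Among all unbiased selection rules with variance $O(N)$, the best rate is the value of a chain of Schrödinger problems. It is attained by sorting the particles by state and rounding their weights. For data with finitely many values, we also find the best such rule among those that see only the weights and treat the particles symmetrically: sort by weight and round. The two optimal rates and the multinomial rate can differ by arbitrarily large factors.

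Finally, for multinomial selection and arbitrary mutation kernels, we prove a converse to the time-uniform convergence theorem. Convergence that is uniform in time, starting time and initial law forces the limiting flow to be asymptotically stable.

**Keywords:** Branching and interacting particle systems, selection schemes, Feynman-Kac formulae, large deviations, exit times, Schrödinger problem, asymptotic stability, nonlinear filtering.

**A.M.S. codes:** 60F10, 60G35, 60K35, 65C35, 93E11.

## 1 Introduction

### 1.1 Background and Motivations

A particle approximation of a Feynman-Kac flow alternates mutation and selection. The model dictates the mutation, but the selection is left to the user. In section 2.3 of [9], Del Moral and Miclo survey several selection schemes. They single out, as the main unsolved problem, the comparison of these schemes in the long run. They also ask for a long time criterion that determines an optimal branching transition.

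Most later comparisons concern variances, over one step or a fixed horizon [12]. Gerber, Chopin and Whiteley [15] showed that stratified resampling along a Hilbert curve minimizes the asymptotic variance. Webber [18] showed that, for a given test function, a sorted scheme minimizes the resampling variance. A partial ordering by weight is used in [3] for weakly informative observations.

Large deviation principles on a fixed horizon are known for multinomial selection [7], and Crisan and Grunwald [4] compared branching with resampling in that regime. In the long run, stability of the flow gives uniform error bounds [8, 9] and uniform exponential inequalities [10]. These are upper bounds with non-sharp constants, so they do not rank the schemes.

The criterion used here comes from the fact that a particle filter which runs forever eventually makes a large error [14]. We ask how long this takes. If the answer is $e^{NV+o(N)}$, then about $(\log n)/V$ particles are needed to be accurate at all of the first $n$ steps. We compute the largest possible $V$ and give a rule that attains it. The rule depends neither on the mutation kernel nor on the way the error is measured.

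The schemes of [9] look only at the weights, as do most schemes used in practice. We solve the optimization problem within this class as well. This requires more work, because the selection noise can no longer be removed and all possible laws of the offspring numbers must be compared.

The passage from one step estimates to exit times follows Freidlin and Wentzell [13], whose method Cerf [2] applied to genetic algorithms with a fixed population. The mutation cost is Schrödinger's classical one [6, 16].

### 1.2 Description of the Models

#### 1.2.1 The Limiting Flow

Let $E$ and $\mathsf Y$ be compact metric spaces. The set $\mathbf M_1(E)$ of probability measures carries the weak topology. We use three conditions.

$(\mathcal G)$ ***The function $(x,y)\mapsto g_y(x)$ is continuous and strictly positive on $E\times\mathsf Y$.***

$(\mathcal K)$ ***The Markov kernel is $K(x,dz)=k(x,z)\lambda(dz)$, with $\lambda\in\mathbf M_1(E)$ and $k$ continuous and strictly positive.***

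$(\mathcal Y)$ ***The data $(Y_n)_{n\in\mathbb Z}$ form a stationary ergodic sequence in $\mathsf Y$.***

Put $\Psi_y(\mu)(f)=\mu(g_yf)/\mu(g_y)$. Starting from any $\widehat\eta_0$, the flow is
$$\eta_n=\widehat\eta_{n-1}K,\qquad \widehat\eta_n=\Psi_{Y_n}(\eta_n).$$
In filtering these are the predictor and the filter, and the data need not come from the model. Time homogeneous models correspond to a one point set $\mathsf Y$. The data are frozen throughout, and $\mathbb P$ refers to the randomness of the algorithm.

#### 1.2.2 Selection Rules

The system starts from $N$ points whose empirical measure tends to $\widehat\eta_0$. At time $n\ge1$ the particles move independently according to $K$. This gives points $\xi^1,\dots,\xi^r$, with empirical measure $\eta_n^N$ and weights
$$w^i=N\,g_{Y_n}(\xi^i)\Big/\sum_jg_{Y_n}(\xi^j).$$
Particle $i$ is then replaced by $M^i\ge0$ copies, and $\widehat\eta_n^N$ is the empirical probability measure of the copies. A *selection rule* specifies the law of $(M^i)$ for each $N$ and each history. It is *admissible* if the following holds.

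$(\mathcal A)$ ***There is a constant $C$ such that, for every history and all $a_i\in[-1,1]$,***
$$\mathbb E(M^i)=w^i,\qquad \mathbb E\Big(\Big[\sum_i(M^i-w^i)a_i\Big]^2\Big)\le CN .$$

These are conditions (84) and (85) of [9], with two changes: the $a_i$ are arbitrary numbers, and the target size is $N$ rather than the current size. With this target, the multinomial, remainder, Bernoulli, Poisson and binomial schemes of [9] are admissible.

A rule is *blind* if, for each $n$ and $N$, the law of $(M^i)$ is a permutation equivariant function of $(w^i)$ alone. The five schemes above are blind.

A rule *has independent draws* if it picks $N$ parents independently, from laws whose average is $\Psi_{Y_n}(\eta_n^N)$. Examples are multinomial, remainder and stratified selection.

A *rounding* of an ordered list $w^1,\dots,w^N$ with sum $N$ is a random vector whose law depends on that list only, and such that
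$$M^i\in\{\lfloor w^i\rfloor,\lceil w^i\rceil\},\qquad \Big|\sum_{i\le j}(M^i-w^i)\Big|<1\quad\text{for all }j. \tag{1}$$
Systematic sampling [1] is one example. Another is pivotal sampling [11] (see also [5, 15]). It takes the first two non-integer entries, transfers a centered random amount between them so that one reaches an adjacent integer and neither crosses one, and repeats.

Pivotal sampling is admissible. Indeed, the entries are martingales with a constant sum and their pairwise products are supermartingales, so
$$\operatorname{Var}\sum_i M^ia_i=-\sum_{i<j}\operatorname{Cov}(M^i,M^j)(a_i-a_j)^2\le2\sum_i\operatorname{Var}M^i\le N/2 .$$

We apply roundings in two orders, breaking ties uniformly at random.

- A *weight-sorted rounding* lists the particles by increasing weight. It is blind.
- A *state-sorted rounding* lists them by increasing $s(\xi^i)$, where $s:E\to[0,1]$ is a fixed Borel injection with uniformly continuous inverse. Such a map exists on every compact metric space. On a cube one may take a right inverse of the Hilbert curve.

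Fix a continuous pseudo-metric $d$ on $\mathbf M_1(E)$. For instance, take a Wasserstein distance, or $|\mu(f)-\nu(f)|$ with $f$ continuous. The *lifetime* is
$$\tau_N=\inf\{n\ge1:\ d(\eta_n^N,\eta_n)>\varepsilon\ \text{ or the population is empty}\}.$$
A rule has *rate at least* $v$ if $\mathbb P(\tau_N\ge e^{Nv'})\to1$ for all $v'<v$. It has *rate at most* $v$ if $\mathbb P(\tau_N\le e^{Nv'})\to1$ for all $v'>v$.

### 1.3 Statement of the Main Results

Let $H$ denote relative entropy. The cost of a mutation from $\nu$ to $\mu$ is
$$S(\nu,\mu)=\inf\{H(\pi\,|\,\nu\otimes K):\ \pi\text{ has marginals }\nu\text{ and }\mu\}.$$

There are three costs for a selection from $\mu$ to $\nu$. Put $w=g_y/\mu(g_y)$. Let $\mathrm{kl}(p,\theta)$ be the relative entropy of Bernoulli$(p)$ with respect to Bernoulli$(\theta)$, equal to $+\infty$ if $p\notin[0,1]$. Define
$$
\begin{aligned}
c_y^{\rm mu}(\mu,\nu)&=H(\nu\,|\,\Psi_y(\mu)),\\
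c_y^{\rm wt}(\mu,\nu)&=\int \mathrm{kl}\Big(\frac{d\nu}{d\mu}-\lfloor w\rfloor,\ w-\lfloor w\rfloor\Big)\,d\mu
&&\text{if }\nu\ll\mu\text{ and }\nu\circ g_y^{-1}=\Psi_y(\mu)\circ g_y^{-1},\\
c_y^{\rm st}(\mu,\nu)&=0&&\text{if }\nu=\Psi_y(\mu).
\end{aligned}
$$
The last two equal $+\infty$ in all other cases. For each choice of $c$, one generation costs
$$J_y(\nu;\mu,\nu')=S(\nu,\mu)+c_y(\mu,\nu').$$

Under $(\mathcal K)$ the flow forgets its initial condition geometrically fast in total variation, uniformly in the data [9, Theorem 2.3]. Each $y\in\mathsf Y^{\mathbb Z}$ therefore determines a flow $\eta_j(y),\widehat\eta_j(y)$ started in the infinite past, and this flow is continuous in $y$. Let $\Omega$ be the support of the law of the data. Set
$$V(\varepsilon)=\inf\sum_{j=1}^mJ_{y_j}(\nu_{j-1};\mu_j,\nu_j), \tag{2}$$
where the infimum runs over $m\ge1$, $y\in\Omega$ and all paths such that
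$$\nu_0=\widehat\eta_0(y),\qquad d(\mu_m,\eta_m(y))>\varepsilon .$$
The three costs give three nondecreasing functions $V^{\rm mu}$, $V^{\rm wt}$ and $V^{\rm st}$. Section 2 shows that $0<V^{\rm mu}\le V^{\rm wt}\le V^{\rm st}\le\infty$.

The next three theorems assume $(\mathcal G)$, $(\mathcal K)$ and $(\mathcal Y)$. They hold for almost every data sequence and every $\varepsilon>0$.

**Theorem 1.1** *Every admissible rule has rate at most $V^{\rm st}(\varepsilon)$. Every state-sorted rounding has rate at least $V^{\rm st}(\varepsilon-)$.*

**Theorem 1.2** *Suppose that $\mathsf Y$ is finite. Every blind admissible rule has rate at most $V^{\rm wt}(\varepsilon)$. Every weight-sorted rounding has rate at least $V^{\rm wt}(\varepsilon-)$.*

**Theorem 1.3** *Multinomial selection has rate at most $V^{\rm mu}(\varepsilon)$. Every rule with independent draws has rate at least $V^{\rm mu}(\varepsilon-)$.*

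Outside a countable set of tolerances, $N^{-1}\log\tau_N$ thus converges in probability for state-sorted, weight-sorted and multinomial selection. Sorted pivotal sampling is then optimal in each of the two classes, and sorted systematic sampling does equally well.

The last result needs none of the three conditions. Let $(g_p)$ be bounded, strictly positive functions and $(K_p)$ arbitrary Markov kernels on a measurable space. Let $\Phi_{p,n}$ be the semigroup of the flow $\eta_{p+1}=\Psi_p(\eta_p)K_{p+1}$. Write $\mathbb E_{p,\sigma}$ for the multinomial system started at time $p$ from $N$ independent samples of $\sigma$.

**Theorem 1.4** *Let $N,k\ge1$, let $n=4Nk$, and let $f$ be bounded and measurable. Put*
$$\mathcal E=\sup_{0\le p\le n}\ \sup_\sigma\ \mathbb E_{p,\sigma}\big|\eta_n^N(f)-\Phi_{p,n}(\sigma)(f)\big| .$$
*Then*
$$\sup_{\sigma,\sigma'}\big|\Phi_{0,n}(\sigma)(f)-\Phi_{0,n}(\sigma')(f)\big|\le\max\big\{10^5\,\mathcal E,\ (0.99)^k\operatorname{osc}(f)\big\}.$$

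This is a converse to Theorem 2.11 of [9]. Corollary 4.1 turns it into a dichotomy between exponential and linear lifetimes.

**Remarks 1.5:**

- Theorems 1.1 and 1.2 compare rules that return equally weighted particles at every step. Algorithms that carry weights from one step to the next are not covered.
- A rule that uses the order of the labels is not blind, because labels can carry information about the states.
- The variance bound in $(\mathcal A)$ cannot be dropped: a very noisy unbiased rule can outlive every admissible one (Example 5.3).

### 1.4 Outline and Contents

Section 2 studies the costs. Section 3 gives one step large deviation estimates and proves Theorems 1.1 to 1.3. Section 4 proves Theorem 1.4 and can be read separately. Examples are collected in section 5.

## 2 Structural Properties of the Costs

### 2.1 The Mutation Cost

Define, with an infimum over the couplings $\pi$ of $\nu$ and $\mu$,
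$$\Theta(\nu,\mu)=\inf_\pi\{H(\pi\,|\,\nu\otimes\mu)-\pi(\log k)\}.$$
The chain rule for entropy gives
$$S(\nu,\mu)=H(\mu|\lambda)+\Theta(\nu,\mu).$$
The following facts are standard.

**Lemma 2.1** *The function $\Theta$ is continuous. Let $r$ points with empirical measure $\nu$ move independently according to $K$, and relabel the results by a uniform permutation. Their joint density with respect to $\lambda^{\otimes r}$, at a configuration with empirical measure $\mu$, is*
$$\exp\{-r\Theta(\nu,\mu)+o(r)\},$$
*uniformly in both configurations.*

**Proof:** Glue $\pi$ to a coupling of $\nu$ with a nearby measure. The mutual information $H(\pi|\nu\otimes\mu)$ does not increase, and $\pi(\log k)$ changes little because $\log k$ is uniformly continuous. The same argument applies to $\mu$. This proves continuity.

The density is the average of $\prod_ik(x_{\varsigma(i)},z_i)$ over all permutations $\varsigma$. Changing $\log k$ by at most $\delta$ changes both $\Theta$ and $r^{-1}$ times the log-density by at most $\delta$. We may therefore assume that $k$ is constant on the products of the cells of a finite partition. Then $\Theta$ is a minimum over the couplings $\pi$ of the cell frequencies $p$ and $q$.

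The proportion of permutations with contingency table $r\pi$ is
$$\frac{\prod_a(rp_a)!\,\prod_b(rq_b)!}{r!\,\prod_{a,b}(r\pi_{ab})!}=\exp\{-rH(\pi|p\otimes q)+O(\log r)\}.$$
There are polynomially many tables, and every coupling of $p$ and $q$ is within $O(1/r)$ of one of them. The result follows. ∎

The lemma lets us replace the mutated particles by independent samples. Given the past, let $\mathbb P_\lambda$ be the law under which the relabelled states are independent with law $\lambda$, while $(M^i)$ keeps its conditional law given these states. Suppose that $\widehat\eta^N_{n-1}$ is close to $\nu$, and that an event $D$ forces $\eta_n^N$ to be close to $\mu$. Then, for large $r$,
$$e^{-r(\Theta(\nu,\mu)+\delta)}\,\mathbb P_\lambda(D)\le\mathbb P(D\mid\text{past})\le e^{-r(\Theta(\nu,\mu)-\delta)}\,\mathbb P_\lambda(D). \tag{3}$$

The conditional law of $(M^i)$ is a mixture, over the possible labellings, of laws prescribed by the rule. It inherits $(\mathcal A)$ when the rule is admissible. For a blind rule it is the rule itself.

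### 2.2 Selection Costs and Stability

Put $\theta=w-\lfloor w\rfloor$ and
$$\ell(b)=\lfloor w\rfloor b+\log(1-\theta+\theta e^b).$$
Pointwise optimization and truncation give
$$\sup_b\{\nu(b)-\mu(\ell(b))\}=\int\mathrm{kl}\Big(\frac{d\nu}{d\mu}-\lfloor w\rfloor,\theta\Big)d\mu . \tag{4}$$
Here $b$ runs over the bounded Borel functions, and the supremum is infinite unless $\nu\ll\mu$.

Since $\ell(b)\le w(e^b-1)$, we have $c^{\rm mu}\le c^{\rm wt}\le c^{\rm st}$. Also $S(\nu,\mu)\ge H(\mu|\nu K)$. In all three cases, therefore,
$$J_y(\nu;\mu,\nu')\ge H(\mu|\nu K)+H(\nu'|\Psi_y(\mu)). \tag{5}$$

**Lemma 2.2** *For each of the three costs, $V(\varepsilon)>0$. If $v<V(\varepsilon)$, there is an $m$ such that every path of length $m$ with $y\in\Omega$ and $d(\mu_m,\eta_m(y))>\varepsilon$ costs at least $v$, whatever its starting point $\nu_0$.*

**Proof:** By (5) and Pinsker's inequality, a step of small cost is close in total variation to a step of the flow. The steps of the flow are uniformly Lipschitz, and the flow forgets its initial condition. Hence, for each $\delta>0$, there are $L$ and $\delta'>0$ with the following property. If the $L$ steps ending at time $j$ cost at most $\delta'$, then
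$$\|\mu_j-\eta_j(y)\|_{\rm tv}+\|\nu_j-\widehat\eta_j(y)\|_{\rm tv}\le\delta .$$
The same holds for fewer than $L$ steps if the path starts on the flow. This proves that $V(\varepsilon)>0$.

Now suppose that a path as in the statement costs less than $v$. If $m$ is large, some block of $L$ steps ending at a time $j<m$ costs at most $\delta'$. Discard the steps up to $j$, and replace $\nu_j$ by $\widehat\eta_j(y)$. Among the remaining terms only $\Theta(\nu_j,\mu_{j+1})$ changes, by an amount that tends to $0$ with $\delta$. After a time shift we obtain a path allowed in (2) whose cost is less than $V(\varepsilon)$. This is a contradiction. ∎

## 3 Asymptotic Behavior of the Particle Systems

We first study one generation, conditionally on the past. In sections 3.1 and 3.2, limits are taken as $N\to\infty$ along any sequence of times and histories for which
$$Y_n\to y,\qquad\widehat\eta^N_{n-1}\to\nu,\qquad r/N\to1 .$$
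Since the sequence is arbitrary, each estimate holds up to any prescribed $\delta>0$, for large $N$, uniformly on a neighborhood of $(y,\nu,1)$.

### 3.1 Upper Estimates

**Proposition 3.1** *Use the cost $c^{\rm st}$ for a state-sorted rounding, $c^{\rm wt}$ for a weight-sorted rounding with $\mathsf Y$ finite, and $c^{\rm mu}$ for a rule with independent draws. If $v<J_y(\nu;\mu,\nu')$, then $(\mu,\nu')$ has a neighborhood $U$ such that*
$$\limsup N^{-1}\log\mathbb P\big((\eta_n^N,\widehat\eta_n^N)\in U\mid{\rm past}\big)\le-v .$$

**Proof:** Here $r=N$. By (3), it suffices to prove the bound under $\mathbb P_\lambda$, with $H(\mu|\lambda)+c_y(\mu,\nu')$ in place of $J$. Let $a$ and $b$ be continuous functions on $E$.

*State-sorted roundings.* Split $[0,1]$ into intervals on which $b\circ s^{-1}$ oscillates by at most $\delta$. By (1),
$$\Big|\sum_i(M^i-w^i)b(\xi^i)\Big|\le\delta N+O(1).$$
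If $\nu'\ne\Psi_y(\mu)$, the event is therefore empty for small $U$ and large $N$. Otherwise the bound is Sanov's theorem.

*Independent draws.* The inequality between arithmetic and geometric means gives
$$\mathbb E_\lambda\exp N\big\{\eta_n^N(a)+\widehat\eta_n^N(b)-\log\Psi_{Y_n}(\eta_n^N)(e^b)\big\}\le\lambda(e^a)^N .$$
Apply Markov's inequality, and take the supremum over $a$ and $b$.

*Weight-sorted roundings.* Write $g=g_y$ and $t_i=g(\xi^i)$. Let $\lambda_t$ be the conditional law of $\lambda$ given $g=t$. For integers $m$ put
$$\Lambda(t,m)=\log\lambda_t(e^{a+mb}),\qquad \Delta(t,m)=\Lambda(t,m+1)-\Lambda(t,m).$$
Extend $\Lambda(t,\cdot)$ by linear interpolation. Note that $|\Delta|\le\|b\|$.

The rule is blind. Given $(t_i)$ and $(M^i)$, the states are therefore independent with laws $\lambda_{t_i}$. The conditional expectation of $\exp N\{\eta_n^N(a)+\widehat\eta_n^N(b)\}$ is thus $\exp\sum_i\Lambda(t_i,M^i)$. By the first part of (1),
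$$\sum_i\Lambda(t_i,M^i)=\sum_i\Lambda(t_i,w^i)+\sum_i(M^i-w^i)\,\Delta(t_i,\lfloor w^i\rfloor).$$

Only finitely many values of $\lfloor w^i\rfloor$ can occur. For each such value $m$, approximate $\Delta(\cdot,m)$ by a step function. We can arrange that the largest error $\rho(t)$ is at most $2\|b\|$, with $\lambda(\rho\circ g)$ as small as we wish.

The particles with $\lfloor w^i\rfloor=m$ and with $t_i$ in a given interval are consecutive in the sorted list. By (1), the last sum is then at most $O(1)+\sum_i\rho(t_i)$. On the event in question, $w^i$ is uniformly close to $t_i/\mu(g)$ if $U$ is small.

Now apply Markov's inequality and use the independence of the $t_i$. With $w=g/\mu(g)$, the bound follows for every $v$ smaller than
$$\mathcal L(a,b)=\mu(a)+\nu'(b)-\log\lambda\big(e^{\Lambda(g,w)}\big).$$
By bounded approximation almost everywhere for $\lambda+\mu+\nu'$, the supremum of $\mathcal L$ is unchanged if $a$ and $b$ are merely bounded and Borel.

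We make two choices. First take $b=\varphi(g)$ and $a=-wb$. Then $\Lambda(g,w)=0$, and
$$\mathcal L(a,b)=\nu'(\varphi\circ g)-\Psi_y(\mu)(\varphi\circ g).$$
The supremum is infinite unless $g$ has the same law under $\nu'$ and $\Psi_y(\mu)$.

Next take $a=a_0-\ell(b)$. Jensen's inequality gives $e^{\Lambda(g,w)}\le\lambda_g(e^{a_0})$, so
$$\mathcal L(a,b)\ge\big[\mu(a_0)-\log\lambda(e^{a_0})\big]+\big[\nu'(b)-\mu(\ell(b))\big].$$
With (4), this shows that $\sup\mathcal L\ge H(\mu|\lambda)+c_y^{\rm wt}(\mu,\nu')$. ∎

### 3.2 Lower Estimates

The next lemma is what allows all blind rules to be treated at once. It represents any list of offspring numbers as a rounding followed by centered noise. It is an elementary case of Strassen's martingale coupling [17].

**Lemma 3.2** *Let $M^1,\dots,M^l$ be integers with average $m+\theta$, where $m$ is an integer and $0<\theta<1$. There are $q_i\in[0,1]$ such that the averages of $q_i$, of $q_iM^i$ and of $(1-q_i)M^i$ are respectively*
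$$\theta,\qquad\theta(m+1),\qquad(1-\theta)m .$$

**Proof:** Let $q^*$ be the indicator of the largest $\theta l$ terms, with one fractional entry if necessary. Let $M^*$ be the smallest term with $q_i^*>0$.

If $M^*\ge m+1$, the average of $q^*M$ is at least $\theta(m+1)$. If $M^*\le m$, the average of $(1-q^*)M$ is at most $(1-\theta)m$, which gives the same conclusion.

The constant choice $q=\theta$ gives the average $\theta(m+\theta)<\theta(m+1)$. A convex combination of the two choices satisfies the first two requirements. The third follows by subtraction. ∎

**Proposition 3.3** *Use the cost $c^{\rm st}$ for an admissible rule, $c^{\rm wt}$ for a blind admissible rule with $\mathsf Y$ finite, and $c^{\rm mu}$ for multinomial selection. For every neighborhood $U$ of $(\mu,\nu',1)$,*
$$\liminf N^{-1}\log\mathbb P\Big(\big(\eta_n^N,\widehat\eta_n^N,N^{-1}\textstyle\sum_iM^i\big)\in U\ \Big|\ {\rm past}\Big)\ge-J_y(\nu;\mu,\nu').$$

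**Proof:** We may assume that $J$ is finite and $U$ is small. Call the event $D$. For any law $Q$, the entropy inequality gives
$$\log\mathbb P_\lambda(D)\ge-\frac{H(Q|\mathbb P_\lambda)+\log2}{Q(D)}.$$
By (3), it suffices to construct, for each small $\delta>0$, laws $Q$ such that
$$Q(D)\to1,\qquad \limsup N^{-1}H(Q|\mathbb P_\lambda)\le H(\mu|\lambda)+c_y(\mu,\nu')+O(\delta). \tag{6}$$

*Admissible rules.* Here $\nu'=\Psi_y(\mu)$. Draw the states independently from $\mu$, and leave the selection unchanged. Then (6) follows from $(\mathcal A)$.

*Multinomial selection.* Choose a continuous $b$ such that the normalization of $e^b\Psi_y(\mu)$ is close to $\nu'$, with relative entropy at most $H(\nu'|\Psi_y(\mu))+\delta$. Draw the states independently from $\mu$. Then draw the parents independently from the normalization of $e^b\Psi_{Y_n}(\eta^N_n)$. This gives (6).

*Blind rules.* The idea is to draw the fitness values first, let the rule act, and choose the states last.

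**Step 1: splitting the target.** Write $g=g_y$. Let $\bar\mu,\bar\lambda$ be the laws of $g$ under $\mu,\lambda$, and let $\mu_t,\lambda_t$ be the conditional laws given $g=t$. Let $m(t)$ and $\theta(t)$ be the integer and fractional parts of $t/\mu(g)$.

Since the cost is finite, $p=d\nu'/d\mu-m(g)$ takes values in $[0,1]$, and $\mu_t(p)=\theta(t)$ for $\bar\mu$-almost every $t$. When $\theta(t)>0$, put
$$\mu_t^1=\frac{p\,\mu_t}{\theta},\qquad\mu_t^0=\frac{(1-p)\mu_t}{1-\theta},\qquad H^e(t)=H(\mu_t^e|\lambda_t)\quad(e=0,1).$$
Direct computation gives
$$
\begin{aligned}
\theta\mu_t^1+(1-\theta)\mu_t^0&=\mu_t,\\
\theta(m+1)\mu_t^1+(1-\theta)m\,\mu_t^0&=(m+p)\mu_t,\\
\theta H^1+(1-\theta)H^0&=H(\mu_t|\lambda_t)+\mu_t(\mathrm{kl}(p,\theta)).
\end{aligned} \tag{7}
$$
The integrals of the right hand sides against $\bar\mu$ are, respectively,
$$\mu,\qquad\nu',\qquad H(\mu|\lambda)-H(\bar\mu|\bar\lambda)+c^{\rm wt}_y(\mu,\nu').$$

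**Step 2: cells.** Let $\mathcal F$ be a finite family of continuous functions, bounded by $1$, that defines $U$. Partition the range of $g$ into Borel sets $C_0,\dots,C_l$ with the following properties.

- $C_0$ is the union of $\{\theta=0\}$ and a set of $\bar\mu$-measure at most $\delta$.
- Every other cell has positive measure. On it, $m$ is constant and $\theta$ stays in a compact subset of $(0,1)$.
- Outside $C_0$, the functions $H^e$ are bounded by some $B\ge1$. On each cell other than $C_0$, the functions $\theta$, $H^e$ and $\mu_t^e(f)$, for $f\in\mathcal F$, oscillate by at most $\delta/B$.

**Step 3: the law $Q$.** Draw $t_1,\dots,t_r$ independently from $\bar\mu$. They determine the weights, and we draw $(M^i)$ according to the rule.

Fix $j\ge1$. By $(\mathcal A)$, the average of $M^i$ over $\{i:t_i\in C_j\}$ converges in probability to the $\bar\mu$-average of $m+\theta$ on $C_j$. With probability tending to one it lies in $(m,m+1)$, and Lemma 3.2 supplies numbers $q_i$ for this cell. Otherwise put $q_i=1/2$.

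Finally draw the states independently, with laws
$$Q_i=q_i\mu^1_{t_i}+(1-q_i)\mu^0_{t_i}\quad\text{if }t_i\notin C_0,\qquad Q_i=\mu_{t_i}\quad\text{if }t_i\in C_0 .$$

**Step 4: the event $D$.** On each cell $C_j$ with $j\ge1$, use Lemma 3.2 and the first two lines of (7). On $C_0$, use $(\mathcal A)$ and the fact that $p=0$ where $\theta=0$. For $f\in\mathcal F$ we get, with probability tending to one,
$$\frac1r\sum_iQ_i(f)=\mu(f)+O(\delta),\qquad\frac1N\sum_iM^iQ_i(f)=\nu'(f)+O(\delta).$$

Taking random signs for the $a_i$ in $(\mathcal A)$ shows that $\mathbb E\sum_i(M^i)^2=O(N)$. The conditional variances of $r^{-1}\sum f(\xi^i)$ and $N^{-1}\sum M^if(\xi^i)$ therefore tend to zero. Also $N^{-1}\sum M^i\to1$ in probability. Hence $Q(D)\to1$ if $\delta$ is small.

**Step 5: the entropy.** Blindness has two consequences. The law of $(M^i)$ given $(t_i)$ is the same under $Q$ and $\mathbb P_\lambda$. Moreover, under $\mathbb P_\lambda$ the states are independent with laws $\lambda_{t_i}$, given $(t_i)$ and $(M^i)$. Therefore
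$$H(Q|\mathbb P_\lambda)=rH(\bar\mu|\bar\lambda)+\mathbb E_Q\sum_iH(Q_i|\lambda_{t_i}).$$
The indices with $t_i\in C_0$ contribute exactly $r\int_{C_0}H(\mu_t|\lambda_t)\,\bar\mu(dt)$. For the others, convexity gives
$$H(Q_i|\lambda_{t_i})\le q_iH^1(t_i)+(1-q_i)H^0(t_i)\le B .$$
Lemma 3.2, the third line of (7) and bounded convergence now give (6). ∎

### 3.3 Lifetimes

**Proof of Theorems 1.1, 1.2 and 1.3:** Fix a data sequence in $\Omega$ whose shifts visit every open set meeting $\Omega$ with positive frequency. By the ergodic theorem, almost every sequence has this property.

*The rate is at least $V(\varepsilon-)$.* Consider one of the rules of Proposition 3.1. Take $\varepsilon''<\varepsilon'<\varepsilon$ and $0<v<V(\varepsilon'')$. Let $m$ be given by Lemma 2.2 for $\varepsilon''$.

Consider the set of pairs formed by $y\in\Omega$ and a path of length $m$ with $d(\mu_m,\eta_m(y))\ge\varepsilon'$. This set is compact, and each of its elements costs at least $v$.

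Apply Proposition 3.1 to the successive steps. Each element then has a neighborhood which the shifted data and the particle system follow with probability at most $e^{-N(v-\delta)}$. A finite subcover gives, for large $N$,
$$\sup_{n\ge m}\mathbb P\big(d(\eta_n^N,\eta_n(Y))\ge\varepsilon'\big)\le e^{-N(v-2\delta)} .$$

There is an $n_0\ge m$ such that $d(\eta_n,\eta_n(Y))\le\varepsilon-\varepsilon'$ for $n\ge n_0$. For each fixed $n$, Proposition 3.1 and (5) show by induction that $\eta_n^N\to\eta_n$ in probability. A union bound yields
$$\mathbb P\big(\tau_N\le e^{N(v-3\delta)}\big)\le o(1)+e^{-N\delta}.$$

*The rate is at most $V(\varepsilon)$.* Consider one of the rules of Proposition 3.3. Take a path allowed in (2), with data $y$, length $m$ and finite cost $v$. Choose $\gamma>0$ with $d(\mu_m,\eta_m(y))>\varepsilon+2\gamma$.

Apply Proposition 3.3 backwards from step $m$ to step $1$. We obtain a neighborhood $U_0$ of $(\widehat\eta_0(y),1)$ with the following property. Suppose that the selected empirical measure and the relative population size lie in $U_0$, and that the next $m$ data are close to $y_1,\dots,y_m$. Then the system ends within $d$-distance $\gamma$ of $\mu_m$ with probability at least $e^{-N(v+\delta)}$.

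By $(\mathcal A)$ and the law of large numbers, over any fixed number of steps after a selection the system follows the flow and has size $N(1+o(1))$. This holds in probability, uniformly over nonempty populations and their histories. The flow also forgets its initial condition.

We can therefore choose $L$ and a neighborhood $O$ of $(y_{-L},\dots,y_m)$ such that, on any block of time whose data lie in $O$:

- after the first $L+1$ steps, a surviving system is in $U_0$ with conditional probability at least $1/2$;
- at the end of the block, the exact predictor is within $d$-distance $\gamma$ of $\eta_m(y)$.

Each such block ends the lifetime with conditional probability at least $\frac12e^{-N(v+\delta)}$. For some $c>0$ and all large $n$, there are at least $cn$ disjoint such blocks before time $n$. Hence
$$\mathbb P\big(\tau_N>e^{N(v+2\delta)}\big)\le\exp\big(-\tfrac c3e^{N\delta}\big)\longrightarrow0 .$$
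Taking the infimum over paths completes the proof. ∎

## 4 Necessity of Asymptotic Stability

The proof of Theorem 1.4 rests on the classical loss of heterozygosity in the Wright-Fisher model. If the flow remembers its initial condition, the particles must keep two families in the right proportion. Resampling prevents this after a time of order $N$.

**Proof of Theorem 1.4:** Let $Q_{q,n}$ be the unnormalized semigroup, with $Q_{q,q+1}\varphi=g_qK_{q+1}\varphi$. Put
$$h_q=Q_{q,n}1,\qquad u_q=\frac{Q_{q,n}f}{h_q},\qquad F_q(\sigma)=\frac{\sigma(h_qu_q)}{\sigma(h_q)}=\Phi_{q,n}(\sigma)(f).$$
The quantity to be bounded is $\operatorname{osc}(u_0)$. Each value of $u_q$ is an average of values of $u_{q+1}$, so $\operatorname{osc}(u_q)$ is nondecreasing in $q$.

Suppose that $\operatorname{osc}(u_0)>(0.99)^k\operatorname{osc}(f)$. Then there is a $p$ such that, with $p'=p+4N\le n$,
$$\operatorname{osc}(u_p)>0.99\operatorname{osc}(u_{p'}).$$
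After an affine change of $f$, we may assume that $\inf u_{p'}=0$ and $\sup u_{p'}=1$. Then $\operatorname{osc}(u_0)\le1$, and it is enough to prove that $\mathcal E\ge10^{-5}$. Assume the contrary.

**Step 1: two families.** Choose $x,x'$ with $u_p(x)-u_p(x')>0.99$. Let $\sigma$ be the law on $\{x,x'\}$ for which both points contribute equally to $\sigma(h_p)$. Start the system from $\sigma$ at time $p$. Color the descendants of $x$ red and those of $x'$ blue.

Let $\sigma_q$ be the colored law from which generation $q$ is sampled. Set
$$Z_q=\sigma(h_p)^{-1}\prod_{p\le s<q}\eta_s^N(g_s).$$
Let $\rho_q$ equal $1-u_q$ on red particles and $u_q$ on blue ones. Define
$$A_q=Z_q\sigma_q(h_q1_{\rm red}),\qquad B_q=Z_q\sigma_q(h_q1_{\rm blue}),\qquad R_q=Z_q\sigma_q(h_q\rho_q),$$
and put $\Gamma_q=A_q+B_q$.

The value of each of these processes at time $q+1$ is obtained by replacing $\sigma_q$ with $\eta_q^N$ in its formula at time $q$. They are therefore nonnegative martingales on $[p,p']$, and
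$$A_p=B_p=\tfrac12,\qquad R_p\le0.005,\qquad|F_q(\sigma_q)\Gamma_q-A_q|\le R_q . \tag{8}$$
No particle has both colors, so
$$\mathbb E(A_{q+1}B_{q+1}\mid\text{generations before }q)=(1-1/N)A_qB_q . \tag{9}$$

Let $\tau$ be the first $q$ at which $|F_q(\sigma_q)-\frac12|\ge\frac18$, or $\Gamma_q\ge8$, or $q=p'$. Let $D$ be the event that the first condition holds at $\tau$.

By the strong Markov property, $\eta_n^N(f)$ is within $\mathcal E$ in $\mathbb L^1$ of both $F_p(\sigma)$ and $F_\tau(\sigma_\tau)$. Since $|F_p(\sigma)-\frac12|\le0.005$, we get $\mathbb P(D)\le17\mathcal E$.

**Step 2: large jumps.** For $q<\tau$, call a point $z$ *heavy* if $h_q(z)\ge2N\sigma_q(h_q)$. For such a point put
$$\sigma'=\Big(1-\frac1{2N}\Big)\sigma_q+\frac1{2N}\delta_z .$$
Since $(\sigma')^{\otimes N}\ge\frac12\sigma_q^{\otimes N}$, we have $|F_q(\sigma')-F_q(\sigma_q)|\le3\mathcal E$. The added atom carries at least half of $\sigma'(h_q)$, so $|u_q(z)-F_q(\sigma_q)|\le6\mathcal E$. It follows that $u_q(z)\in[\frac14,\frac34]$, and hence that $\rho_q\ge\frac14$ at every heavy point. Thus
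$$\Gamma_{q+1}\le L_{q+1}+4R_{q+1},$$
where $L_{q+1}$ is the contribution of the particles that are not heavy.

Given the past, $L_{q+1}$ is a sum of independent terms in $[0,16]$, with total mean at most $8$. Its second moment is at most $8^2+16\cdot8<14^2$. When the partial sums first reach $8$ they are at most $24$, and the remaining terms are independent of those already seen. Hence
$$\mathbb E(L_{q+1}^2;\,L_{q+1}\ge8\mid\text{past})\le38^2\,\mathbb P(L_{q+1}\ge8\mid\text{past}).$$
On $\{q<\tau\}$, the event $L_{q+1}\ge8$ forces $\tau=q+1$. Summing over $q$ gives $\mathbb E(L_\tau^2)\le38^2$.

**Step 3: conclusion.** Suppose that $D$ fails and that $\Gamma_\tau>8R_\tau$. By (8), $A_\tau/\Gamma_\tau\in[\frac14,\frac34]$, so $\Gamma_\tau^2\le\frac{16}3A_\tau B_\tau$. In addition, either $\Gamma_\tau\ge8$ or $\tau=p'$. In every case, therefore,
$$\Gamma_\tau\le L_\tau1_D+8R_\tau+\tfrac23A_\tau B_\tau+\big(\tfrac{16}3A_{p'}B_{p'}\big)^{1/2}.$$
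Take expectations, and use optional stopping and (9):
$$1\le38\sqrt{17\mathcal E}+0.04+\tfrac16+\sqrt{4/3}\;e^{-2}.$$
If $\mathcal E<10^{-5}$, the right hand side is less than $0.9$. This is a contradiction. ∎

**Corollary 4.1** *Suppose that $a^{-1}\le g_p\le a$ for all $p$, and use multinomial selection. Let $\mathcal F$ be a family of measurable functions bounded by $1$, and put*
$$\beta(m)=\sup_{p,\sigma,\sigma'}\ \sup_{f\in\mathcal F}\big|\Phi_{p,p+m}(\sigma)(f)-\Phi_{p,p+m}(\sigma')(f)\big| .$$
*Let $P_N(\varepsilon)$ denote $\mathbb P_{p,\sigma}(|\eta_n^N(f)-\Phi_{p,n}(\sigma)(f)|>\varepsilon)$. Exactly one of the following holds.*

1. *$\beta(m)\to0$. For each $\varepsilon>0$ there are then $c,C>0$ such that $P_N(\varepsilon)\le Ce^{-cN}$ for all $N$, $p\le n$, $\sigma$ and $f\in\mathcal F$.*
2. *There are $\varepsilon,C>0$ such that, for every $N$, we have $P_N(\varepsilon)\ge\varepsilon$ for some $\sigma$, some $f\in\mathcal F$ and some $p\le n\le p+CN$.*

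**Proof:** The bound in the first case is known [8, 9]. Choose $m$ with $\beta(m)\le\varepsilon/2$, telescope the error over the last $m$ steps, and apply Hoeffding's inequality to each term.

If $\beta(m)\not\to0$, then $\beta\ge\beta_0>0$, because $\beta$ is nonincreasing. Choose $k$ with $2(0.99)^k<\beta_0/2$. Theorem 1.4, applied on a suitable window of length $4Nk$, gives $\mathcal E\ge10^{-5}\beta_0/2$. Since errors are bounded by $2$, the second case follows. ∎

## 5 Examples

**Example 5.1 (Three different orders).** Let $E=\{-1,1\}^2$, with points $(\sigma,z)$. The mutation flips $\sigma$ with probability $\kappa^2$ and redraws $z$ uniformly. Take $g=1+\kappa z$, $d(\mu,\nu)=|\mu(\sigma)-\nu(\sigma)|$ and $\varepsilon\in[\frac18,\frac14]$. These scales imitate a continuous time filter discretized with step $\kappa^2$. We claim that, as $\kappa\to0$,
$$V^{\rm mu}(\varepsilon)\asymp\kappa^2,\qquad V^{\rm wt}(\varepsilon)\asymp\kappa,\qquad V^{\rm st}(\varepsilon)\asymp1 .$$
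Put $\omega=1$, $\kappa$ and $\kappa^2$ in the three cases. The claim is that $V\asymp\kappa^2/\omega$.

*Lower bound.* Consider a step $(\nu;\mu,\nu')$ of cost $J$. Write $x=\nu(\sigma)$ and $x'=\nu'(\sigma)=(1-2\kappa^2)x+\Delta$. Split the deviation as
$$\Delta=(\mu-\nu K)(\sigma)+(\Psi(\mu)-\mu)(\sigma)+(\nu'-\Psi(\mu))(\sigma).$$
Let $|\alpha|\le1$. We bound the three terms.

- The variance of $\sigma$ under $K$ is $O(\kappa^2)$. By the entropy inequality, $\alpha$ times the first term is at most $S+C\alpha^2\kappa^2$.
- By Pinsker's inequality, $\mu(z)$ and $\mu(\sigma z)$ are $O(\sqrt S)$. The second term is therefore $O(\kappa\sqrt S)$.
- By the dual formulas for the selection costs, $\alpha$ times the third term is at most $c(\mu,\nu')+C\alpha^2\omega$. For $c^{\rm wt}$ this uses (4) and $\theta(1-\theta)=O(\kappa)$.

Thus $\alpha\Delta\le C(J+\alpha^2\omega)$ for some $C\ge1$. By (5), we may also assume that $\Delta^2\le CJ$. Take $\alpha=\pm Ax$ with $A=\kappa^2/(C\omega)$. Then
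$$A(x'^2-x^2)\le-2A\kappa^2x^2+2A|x\Delta|+A\Delta^2\le3CJ .$$
In (2) we may take the last selection to be exact. The path then goes from $x=0$ to $|x|\ge\varepsilon-O(\kappa)$. Summing over its steps gives the lower bound.

*Upper bound.* Keep $\sigma$ and $z$ independent, and produce $\Delta=\kappa^2$ at each step. After $O(\kappa^{-2})$ steps the mean of $\sigma$ exceeds $0.4$, and it never exceeds $\frac12$. In the first two cases the shift is made during selection, and in the third by changing a flip probability. Each step costs $O(\kappa^4/\omega)$, which proves the claim.

**Example 5.2 (Bernoulli branching is not optimal).** In Example 5.1, replace $g$ by $1+\kappa z(2+\sigma)$. The estimates for $V^{\rm st}$ are unchanged. Since $g$ is now injective, $V^{\rm wt}=V^{\rm st}\asymp1$.

For independent Bernoulli branching, one can tilt each offspring number separately. When $w$ takes no integer value, this gives Proposition 3.3 with the integral (4) as selection cost, and with no constraint on the law of $g$. The path of Example 5.1 then costs $O(\kappa)$. By section 3.3, the rate of Bernoulli branching is $O(\kappa)$.

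Bernoulli branching and weight-sorted pivotal sampling give each $M^i$ the same law, the one of minimal variance. Yet their rates differ by an unbounded factor.

**Example 5.3 (The variance condition is needed).** Let $g\equiv1$ and $E=\{1,2\}\times\{0,\pm1,\pm2\}$. Let $f$ be the second coordinate, and take $d(\mu,\nu)=|\mu(f)-\nu(f)|$. A particle of type $i$ receives a new uniform type and an independent value of $f$ with law $P_i$. Here $P_1$ is uniform on $\{\pm1\}$, and $P_2$ is symmetric on $\{0,\pm2\}$.

Let $\Lambda_i$ be the log-Laplace transform of $P_i$, and $I_i$ its Cramér transform. Choose $P_2$ so that $I_2(1)=I_1(1)=\log2$. One tilted mutation gives, for $\varepsilon<1$,
$$V^{\rm st}(\varepsilon)\le\max_\alpha\Big\{\alpha-\frac{\Lambda_1(\alpha)+\Lambda_2(\alpha)}2\Big\}<\log2 .$$
The last inequality is strict because the maximum is attained, and $\alpha-\Lambda_1(\alpha)<\log2$ for every $\alpha$.

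Now consider the unbiased rule that gives all $N$ offspring to one uniformly chosen particle. By Chernoff's bound, its rate is at least $\min_iI_i(\varepsilon)$. For $\varepsilon$ close to $1$, this exceeds $V^{\rm st}(\varepsilon)$. The strict inequality persists if each $P_i$ is mixed with a small multiple of the uniform law, and then $(\mathcal K)$ holds.
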